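\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\an}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Rate-distortion limits of linear and low-degree decoders\\ for biased Boolean messages}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how non-linear a decoder must be in order to compress biased Boolean messages optimally. The message bits are independent and equal $1$ with probability $0<p<1/2$. Distortion is measured by the Hamming distance, the compressed word has a fixed length, and the encoder is unrestricted. For decoders that are linear over the Boolean field, we determine the rate-distortion function exactly. It equals $1-H_2(D)$ up to the distortion $D_*<p$ at which $D_*^p(1-D_*)^{1-p}=1/2$, and then falls along a straight line to zero at $D=p$. Thus no linear code asymptotically improves on a random linear code applied to part of the message. The converse holds at every code length, and its proof uses no replicas. For decoders of algebraic degree at most $\ell$ and for $0<D<p$, we prove that Shannon's limit is attainable if and only if $(p-D)/(1-2D)$ is a limit of relative weights of polynomials of degree at most $\ell$. Some bounded degree therefore suffices exactly when this number is a dyadic rational.
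\end{abstract}

\maketitle

\section{INTRODUCTION}

Much of the exchange between information theory and statistical mechanics rests on linear codes, which can be read as Ising systems with multi-spin interactions \cite{Sourlas,NishimoriBook}. In the basic Boolean problems, linearity costs nothing. Linear codes reach the capacity of the binary symmetric channel, and linear maps reach the entropy in lossless compression. Linear codes also reach Shannon's rate-distortion function \cite{Shannon,Cover} for unbiased messages \cite{Goblick,WMM,KU}.

Lossy compression of \emph{biased} messages is different. Hosaka, Kabashima and Nishimori \cite{HKN} observed that a good decoder has to turn unbiased compressed bits into a biased word, whereas sums over the Boolean field wash bias out. This led them to a decoder built from a non-monotonic perceptron, which their replica calculation predicts to be optimal for most parameters. Other optimal constructions for biased messages also contain a non-linear step \cite{Gallager,GV,HY}.

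That observation does not tell us how much a linear code must lose, because the encoder may use only a biased subset of the codewords. Nor does it tell us how much non-linearity repairs the loss. To our knowledge, both questions have remained open. The companion problem of a linear \emph{encoder} with an arbitrary decoder goes back to Ancheta and Massey \cite{Massey} and was recently solved by Wu \cite{Wu}. Its answer is different: a linear encoder is optimal at zero distortion, where a linear decoder cannot compress at all.

The purpose of this paper is to answer the two questions for independent, identically distributed bits and Hamming distortion. We find the exact rate-distortion function of linear decoders (Theorem~\ref{thm:linear}). The converse covers every linear or affine binary code of every length, with the best possible encoder. We then measure non-linearity by algebraic degree, and determine exactly when a decoder of a given degree can attain Shannon's limit (Theorem~\ref{thm:degree}). The first result also gives a lower bound on the mean ground-state energy of Ising spin glasses with gauge-symmetric couplings on an arbitrary interaction graph, which is sharp for $\pm J$ couplings.

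Our tools have precedents. Comparing noise with random erasures is due to Samorodnitsky \cite{Sam16,Sam18}, and the two estimates in Lemma~\ref{lem:erasure} are of his type. Related comparisons for Arimoto entropies appear in Ref.~\cite{Bhatt}, and Ref.~\cite{VCL} places a random rank between two R\'enyi quantities. The new point here is that the two estimates fit together, with no loss, at the temperature that governs compression. For higher degrees we use Lovett's theorem on the weights of polynomials \cite{Lovett}. Non-dyadic biases are known to obstruct \emph{sampling} by polynomials \cite{KS,Zhong}, and Zhong's proof, like ours, restricts the polynomials to affine cubes. In compression the decoder's input is chosen by the encoder and its output is not a product sample, so a further argument is needed.

Section~\ref{sec:frame} fixes the framework. Section~\ref{sec:scheme} describes the codes and states the two theorems, which are proved in Secs.~\ref{sec:linear} and \ref{sec:degree}. Section~\ref{sec:cons} gives examples and consequences, and Sec.~\ref{sec:summary} closes with a discussion.

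\section{LOSSY DATA COMPRESSION}\label{sec:frame}

A message $y=(y_1,\ldots,y_M)\in\F^M$ has independent components with $P(y_\mu=1)=p$, where $0<p\le 1/2$. A decoder is a map $G:\F^N\to\F^M$, and its rate is $N/M$. The best encoder sends a word $s=s(y)$ whose image is closest to $y$ in the Hamming distance $d$. The average distortion is therefore
\begin{equation}
\bar d(G)=\E\,\min_{s}d\big(y,G(s)\big).
\end{equation}
Lower bounds on $\bar d(G)$ apply to all encoders, whatever their running time.

A pair $(R,D)$ is \emph{achievable} within a class of decoders if the class contains a sequence with $M\to\infty$, $\limsup N/M\le R$ and $\limsup \bar d(G)/M\le D$. With no restriction on the decoder, the least achievable rate is \cite{Cover}
\begin{equation}
R(D)=H_2(p)-H_2(D)\qquad(0\le D\le p),
\end{equation}
where $H_2(x)=-x\log_2x-(1-x)\log_2(1-x)$. For $D<p$, the optimal joint law of a message bit and its reproduction is as follows. The reproduction equals $1$ with probability
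\begin{equation}\label{eq:r}
r=\frac{p-D}{1-2D},
\end{equation}
and the message bit differs from it by an independent flip of probability $D$.

Entropies $H$, mutual informations $I$ and Kullback--Leibler divergences $K$ are measured in nats. We write $K(r\|w)$ for the divergence between bits with means $r$ and $w$.

\section{COMPRESSION BY POLYNOMIAL MAPS}\label{sec:scheme}

A decoder has \emph{degree at most $\ell$} if each output $G_\mu(s)$ is a polynomial over $\F$ of total degree at most $\ell$ in $s_1,\ldots,s_N$. Each polynomial may involve all $N$ variables. For $\ell\ge1$, let $R_\ell(D)$ be the least achievable rate in this class. Degree one means that the codebook is a coset of a linear code. Adding one generator enlarges a coset to a linear code, so $R_1$ is also the rate-distortion function of linear codes.

The \emph{relative weight} of a polynomial is the fraction of inputs on which it equals $1$. Let $W_\ell$ be the set of relative weights of all polynomials of degree at most $\ell$, in any number of variables. Every such polynomial yields a good random code. The construction is the classical one of passing a random affine map through a fixed non-linearity \cite{Goblick,Gallager}.

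\begin{lemma}\label{lem:ach}
Let $w\in W_\ell$ with $0<w<1$. Let $(Y,X)$ be a pair of bits with $P(Y=1)=p$ and $P(X\ne Y)\le D$. Then $R_\ell(D)\ln2\le I_w$, where $I_w=I(X;Y)+K(\E X\|w)$.
\end{lemma}

\begin{proof}
Take a polynomial $Q$ of degree at most $\ell$ and relative weight $w$. Put $G_\mu(s)=Q(A_\mu s+b_\mu)$, with independent uniformly random matrices $A_\mu$ and vectors $b_\mu$. The codewords are pairwise independent, and each has independent components with the law $P_w$ of a bit of mean $w$.

Note that $I_w=\E\ln[P(X|Y)/P_w(X)]$. Fix $\gamma>0$ and draw each $X_\mu$ from $P(\cdot|y_\mu)$. By the law of large numbers, for a set of messages $y$ of probability tending to one, the inequalities
\[
d(y,X)\le M(D+\gamma),\qquad \sum_\mu\ln\frac{P(X_\mu|y_\mu)}{P_w(X_\mu)}\le M(I_w+\gamma)
\]
hold together with conditional probability at least $1/2$. For such a $y$, a given codeword lies within distance $M(D+\gamma)$ with probability at least $e^{-M(I_w+\gamma)}/2$.

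If $N\ln2\ge M(I_w+2\gamma)$, the number of such codewords has a mean that tends to infinity, and its variance is at most its mean. It is therefore positive with probability tending to one. Hence some $G$ has $\bar d(G)\le M(D+\gamma)+o(M)$. Now let $\gamma\to0$.
\end{proof}

For $\ell=1$, take $w=1/2$ and let $X$ be $Y$ flipped with probability $D$. This gives $R_1(D)\le1-H_2(D)$. We may also encode only some of the positions and reproduce the others by $0$, which costs no rate and a distortion $p$ per position. Our main result is that nothing else helps. To state it, define for $\beta>0$
\begin{equation}\label{eq:pi}
\pi(\beta)=\frac1\beta\ln\frac{2}{1+e^{-\beta}}=\frac12-\frac{\ln\cosh(\beta/2)}{\beta}.
\end{equation}
This function decreases strictly from $1/2$ to $0$.

\begin{theorem}\label{thm:linear}
(a) Let the bits $y_\mu$ be independent with means $p_\mu\in[0,1/2]$, not necessarily equal. For all $M$ and $N$, every decoder $G$ of degree at most one satisfies
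\begin{equation}\label{eq:finite}
\bar d(G)\ \ge\ \sum_{\mu=1}^M\min\{p_\mu,\pi(\beta)\}-\frac{N\ln2}{\beta}\qquad\text{for every }\beta>0.
\end{equation}
(b) Let all the means equal $p\in(0,1/2)$. The equation $D_*^p(1-D_*)^{1-p}=1/2$ has a unique root $D_*$ in $(0,1/2)$. This root is less than $p$, and
\begin{equation}\label{eq:R1}
R_1(D)=\begin{cases}1-H_2(D),&0\le D\le D_*,\\[1mm]
(p-D)\log_2\dfrac{1-D_*}{D_*},&D_*\le D\le p.\end{cases}
\end{equation}
\end{theorem}

The straight piece of Eq.~(\ref{eq:R1}) is the tangent from the point $(p,0)$ to the curve $1-H_2(D)$. It is attained by encoding a fraction $(p-D)/(p-D_*)$ of the positions at distortion $D_*$.

For higher degrees, Lemma~\ref{lem:ach} reaches Shannon's limit whenever a polynomial can produce the bias (\ref{eq:r}). The second result says that this is the only way to reach it.

\begin{theorem}\label{thm:degree}
Let $0<D<p\le1/2$ and $\ell\ge1$, and let $\delta=\inf_{w\in W_\ell}|r-w|$. Then
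\begin{equation}\label{eq:degree}
\frac{(1-2D)^2}{3}\,\delta^4\ \le\ \big[R_\ell(D)-R(D)\big]\ln2\ \le\ \inf_{w\in W_\ell\cap(0,1)}K(r\|w).
\end{equation}
In particular, $R_\ell(D)=R(D)$ if and only if $r$ lies in the closure of $W_\ell$. Equality holds for some finite $\ell$ if and only if $r$ is a dyadic rational.
\end{theorem}

\section{ANALYSIS OF LINEAR DECODERS}\label{sec:linear}

\subsection{A free-energy inequality}

We pass to Ising variables. A linear code of dimension $k$ is then a subgroup $C\subset\{\pm1\}^M$ of order $2^k$ under componentwise multiplication. We allow couplings of random strength, which costs no extra work.

\begin{proposition}\label{prop:free}
Let $x_1,\ldots,x_M$ be independent copies of a variable $x\ge0$ with $0<\E x<\infty$. Given these, let $\zeta_\mu=\pm1$ be independent with means $\tanh x_\mu$. The equation
\begin{equation}\label{eq:crit}
\E\ln\cosh\alpha x=\alpha\,\E[x\tanh x]
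\end{equation}
has a unique positive root $\alpha$, and $\alpha\ge2$. For every linear code $C$ of dimension $k$ and every fixed $a\in\{\pm1\}^M$,
\begin{equation}\label{eq:free}
\E\ln\sum_{c\in C}\exp\Big(\alpha\sum_\mu x_\mu a_\mu\zeta_\mu c_\mu\Big)\le k\ln2+\alpha M\,\E[x\tanh x].
\end{equation}
\end{proposition}

In spin-glass terms, $\alpha=1$ would be the Nishimori line \cite{NishimoriBook}, where gauge symmetry gives exact information. Compression is governed by a temperature at most half as high. The proof bounds the left side of Eq.~(\ref{eq:free}) through an entropy on the Nishimori line and a fractional moment at the lower temperature. Both are then compared with one function of the code, its rank under random erasures.

\subsection{The critical temperature}

Let $F(\alpha)$ be the left side of Eq.~(\ref{eq:crit}) minus the right side. It is strictly convex, with $F(0)=0$ and $F'(0)<0$, and $F(\alpha)/\alpha\to\E[x(1-\tanh x)]>0$ as $\alpha\to\infty$. So $F$ has exactly one positive root, and it is positive beyond that root.

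To see that the root is at least $2$, put $t=\tanh x\le x$ and compute
\[
\frac{d}{dx}\big(2x\tanh x-\ln\cosh2x\big)=2t+2x(1-t^2)-\frac{4t}{1+t^2}\ \ge\ \frac{2t^3(1-t^2)}{1+t^2}\ \ge\ 0 .
\]
The bracket vanishes at $x=0$, so $F(2)\le0$ and $\alpha\ge2$.

From now on $\alpha$ is this root. Put
\[
\theta=1/\alpha,\qquad \rho_\mu=\tanh x_\mu,\qquad \sigma_\mu=\tanh\alpha x_\mu .
\]
On $[-1,1]$ define the even functions
\[
g(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big],\qquad
\phi(u)=\tfrac12\big[(1+u)^\theta+(1-u)^\theta\big].
\]
We need three constants:
\[
\kappa=\E g(\rho_\mu),\qquad \eta=\E\rho_\mu^2,\qquad \lambda=\E\lambda_\mu,\quad\text{where}\quad \lambda_\mu=\frac{\ln\phi(\sigma_\mu)}{\ln\phi(1)}\in[0,1).
\]
Direct substitution gives $g(\rho_\mu)=x_\mu\tanh x_\mu-\ln\cosh x_\mu$ and $-\ln\phi(\sigma_\mu)=\theta\ln\cosh\alpha x_\mu-\ln\cosh x_\mu$. Equation (\ref{eq:crit}) therefore says precisely that
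\begin{equation}\label{eq:match}
-\E\ln\phi(\sigma_\mu)=\kappa .
\end{equation}
Since $\ln\phi(1)=(\theta-1)\ln2$, we also have
\[
\lambda_\mu=\frac{\ln\cosh\alpha x_\mu-\alpha\ln\cosh x_\mu}{(\alpha-1)\ln2}.
\]
The numerator is convex in $\alpha$ and vanishes at $\alpha=1$, so the quotient is non-decreasing in $\alpha$. At $\alpha=2$ it equals $\log_2(1+\rho_\mu^2)$, which is at least $\rho_\mu^2$. Hence
\begin{equation}\label{eq:order}
0<\eta\le\lambda<1 .
\end{equation}

\subsection{Comparison with erasures}

Let $\an{\cdot}$ denote the uniform average over a vector $z$ of signs. For $b\in[0,1)^M$, put
\[
f^C_b(z)=\frac1{|C|}\sum_{c\in C}\prod_\mu(1+b_\mu c_\mu z_\mu)>0 .
\]
This is the density, relative to the uniform law, of a random codeword multiplied by independent signs with means $b_\mu$. The entropy and the fractional moment mentioned above are
\[
A(C)=\E\an{f^C_\rho\ln f^C_\rho},\qquad B(C)=-\E\ln\an{(f^C_\sigma)^\theta},
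\]
where $\E$ averages over the $x_\mu$.

For a set $T$ of positions, let ${\rm rank}_C(T)$ be the dimension of the projection of $C$ onto $T$. Let $T$ contain each position independently with probability $t$, and define
\[
\nu_C(t)=\E\big[\,|T|-{\rm rank}_C(T)\,\big].
\]
The derivative $\nu_C'(t)$ is the sum over $\mu$ of the probability that $c_\mu$ is determined by the coordinates in $T\setminus\{\mu\}$. This probability is non-decreasing in $t$. So $\nu_C$ is convex with $\nu_C(0)=0$, and
\begin{equation}\label{eq:mono}
\nu_C(t)/t\ \text{ is non-decreasing on }(0,1].
\end{equation}

\begin{lemma}\label{lem:erasure}
Every linear code satisfies $A(C)\le\kappa\,\nu_C(\eta)/\eta$ and $B(C)\ge\kappa\,\nu_C(\lambda)/\lambda$.
\end{lemma}

\begin{proof}
We use induction on $M$. All quantities vanish for $M=0$. Let $C'$ be the projection of $C$ onto the first $M-1$ positions, and let $C''$ be the projection of the subcode with $c_M=1$.

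\emph{Case 1: $c_M=1$ throughout $C$.} Then $f^C_b=f^{C'}_b\cdot(1+b_Mz_M)$. Using Eq.~(\ref{eq:match}), we get
\[
A(C)=A(C')+\kappa,\qquad B(C)=B(C')+\kappa,\qquad \nu_C(t)=\nu_{C'}(t)+t .
\]
Both inequalities pass from $C'$ to $C$.

\emph{Case 2: some codeword has $c_M=-1$.} For $T\subset\{1,\ldots,M-1\}$ we have ${\rm rank}_C(T)={\rm rank}_{C'}(T)$ and ${\rm rank}_C(T\cup\{M\})=1+{\rm rank}_{C''}(T)$. Hence
\begin{equation}\label{eq:nu}
\nu_C(t)=(1-t)\,\nu_{C'}(t)+t\,\nu_{C''}(t).
\end{equation}
It therefore suffices to prove
\begin{align}
A(C)&\le(1-\eta)A(C')+\eta A(C''),\label{eq:Arec}\\
B(C)&\ge(1-\lambda)B(C')+\lambda B(C'').\label{eq:Brec}
\end{align}

Let $c^*$ consist of the first $M-1$ coordinates of a codeword with $c_M=-1$. Fix $b$, and write $f,f',f''$ for the densities of $C,C',C''$. For $z\in\{\pm1\}^{M-1}$, splitting $C$ according to $c_M$ gives
\[
f(z,z_M)=\tfrac12\big[f''(z)(1+b_Mz_M)+f''(c^*z)(1-b_Mz_M)\big],\qquad
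f'(z)=\tfrac12\big[f''(z)+f''(c^*z)\big].
\]
Put $m(z)=f''(z)/f'(z)-1$, so that $|m|\le1$. Then
\begin{equation}\label{eq:cavity}
f=f'\cdot(1+b_Mz_Mm),\qquad f''=f'\cdot(1+m).
\end{equation}
The substitution $z\to c^*z$ preserves $f'$ and reverses the sign of $m$. Neither $f'$ nor $m$ depends on $b_M$.

Take first $b=\rho$. Averaging over $z_M$ in $f$, and using the symmetry $z\to c^*z$ in $f''$, we obtain
\[
\an{f\ln f}=\an{f'\ln f'}+\an{f'g(\rho_Mm)},\qquad
\an{f''\ln f''}=\an{f'\ln f'}+\an{f'g(m)} .
\]
The series $g(u)=\sum_{j\ge1}u^{2j}/[2j(2j-1)]$ shows that $g(\rho_Mm)\le\rho_M^2\,g(m)$. Since $\rho_M$ is independent of $f'$ and $m$, taking expectations gives Eq.~(\ref{eq:Arec}).

Now take $b=\sigma$. In the same way,
\[
\an{f^\theta}=\an{f'^\theta\phi(\sigma_Mm)},\qquad \an{f''^\theta}=\an{f'^\theta\phi(m)} .
\]
Put $\psi=1-\phi$. Because $0<\theta<1$, the series $\psi(u)=-\sum_{j\ge1}\binom{\theta}{2j}u^{2j}$ has positive coefficients. So $\ln\psi(e^v)$ is convex for $v\le0$, and this gives
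\[
\psi(\sigma_Mu)\,\psi(1)\ge\psi(\sigma_M)\,\psi(u)\qquad(|u|\le1).
\]
Let $\tau=\an{f'^\theta\psi(m)}/\an{f'^\theta}$, which lies in $[0,\psi(1)]$. Then
\[
\frac{\an{f^\theta}}{\an{f'^\theta}}\le1-\frac{\psi(\sigma_M)}{\psi(1)}\,\tau\le(1-\tau)^{\lambda_M}
=\left(\frac{\an{f''^\theta}}{\an{f'^\theta}}\right)^{\lambda_M}.
\]
The second inequality holds because $(1-\tau)^{\lambda_M}$ is concave in $\tau$ and, by the definition of $\lambda_M$, agrees with the affine function at $\tau=0$ and at $\tau=\psi(1)$. Since $\lambda_M$ is independent of $f'$ and $f''$, taking logarithms and expectations gives Eq.~(\ref{eq:Brec}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
The claims about $\alpha$ were proved above. Equations (\ref{eq:order}) and (\ref{eq:mono}) together with Lemma~\ref{lem:erasure} give
\begin{equation}\label{eq:AB}
A(C)\le\kappa\,\frac{\nu_C(\eta)}{\eta}\le\kappa\,\frac{\nu_C(\lambda)}{\lambda}\le B(C).
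\end{equation}

Condition on the $x_\mu$. The function $f^C_\sigma$ is unchanged when its argument is multiplied by a codeword. So in computing the mean of $\ln f^C_\sigma(a\zeta)$ we may replace $a\zeta$ by $ac\zeta$, with $c$ uniform in $C$. This vector has density $q(z)=f^C_\rho(az)$, and $\an{q\ln q}=\an{f^C_\rho\ln f^C_\rho}$.

Apply the Gibbs inequality $\an{qU}\le\an{q\ln q}+\ln\an{e^U}$ with $U=\theta\ln f^C_\sigma$, and average over the $x_\mu$. By Eq.~(\ref{eq:AB}),
\[
\theta\,\E\ln f^C_\sigma(a\zeta)\le A(C)-B(C)\le0 .
\]
Finally, $1+\sigma_\mu u=e^{\alpha x_\mu u}/\cosh\alpha x_\mu$ for $u=\pm1$. Hence the left side of Eq.~(\ref{eq:free}) equals
\[
\E\ln f^C_\sigma(a\zeta)+k\ln2+M\,\E\ln\cosh\alpha x,
\]
and Eq.~(\ref{eq:crit}) completes the proof.
\end{proof}

\subsection{The rate-distortion function}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
(a) Fix $\beta$ and write $\pi=\pi(\beta)$. Suppose first that every $p_\mu$ equals $\pi$. Take the constant $x$ with $\tanh x=1-2\pi$, and put $\alpha=\beta/(2x)$. By Eq.~(\ref{eq:pi}),
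\[
\ln\cosh\alpha x=\beta(\tfrac12-\pi)=\alpha x\tanh x,
\]
so $\alpha$ is the root of Eq.~(\ref{eq:crit}).

In Ising form the codebook is a coset $aC$ with $\dim C\le N$, and the message is $\zeta_\mu=(-1)^{y_\mu}$. The largest value of $\sum_\mu a_\mu\zeta_\mu c_\mu$ over $c\in C$ is $M-2\min_sd(y,G(s))$. Keeping only the largest term in Eq.~(\ref{eq:free}) gives
\[
\tfrac\beta2\big[M-2\bar d(G)\big]\le N\ln2+\tfrac\beta2M(1-2\pi),
\]
that is,
\begin{equation}\label{eq:critcase}
\bar d(G)\ge M\pi-\frac{N\ln2}{\beta}.
\end{equation}

For general means, start from a message $y'$ whose bits all have mean $\pi$. Where $p_\mu>\pi$, add an independent bit $e_\mu$ so that $y'_\mu+e_\mu$ has mean $p_\mu$. This is possible because $p_\mu\le1/2$. Elsewhere put $e_\mu=0$. Given $e$, adding $e$ to the message amounts to changing the coset, so Eq.~(\ref{eq:critcase}) holds for the message $y'+e$ as well.

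Where $p_\mu<\pi$, turn a $1$ into a $0$ independently with probability $1-p_\mu/\pi$. The resulting message has the required law. The last step changes $\sum_\mu\max\{\pi-p_\mu,0\}$ bits on average, and each changed bit moves the distance to the codebook by at most one. This proves Eq.~(\ref{eq:finite}).

(b) For $0<D<1/2$ put $\beta_D=\ln[(1-D)/D]$. Equation (\ref{eq:pi}) gives
\begin{equation}\label{eq:tangent}
\pi(\beta_D)=\frac{\ln[2(1-D)]}{\beta_D}=D+\frac{[1-H_2(D)]\ln2}{\beta_D}.
\end{equation}
The first form shows that $\pi(\beta_D)=p$ is equivalent to $D^p(1-D)^{1-p}=1/2$. So $D_*$ exists and is unique, because $\pi$ is strictly monotone with range $(0,1/2)$. The second form shows that $D_*<p$ and that the two pieces of Eq.~(\ref{eq:R1}) agree at $D_*$.

Let $(R,D)$ be achievable with degree one. If $0<D\le D_*$, then $\pi(\beta_D)\le p$, and part (a) gives $D\ge\pi(\beta_D)-R\ln2/\beta_D$. By Eq.~(\ref{eq:tangent}), this is $R\ge1-H_2(D)$. The case $D=0$ follows by monotonicity in $D$. If $D_*\le D\le p$, part (a) with $\beta=\beta_{D_*}$ gives $R\ge(p-D)\beta_{D_*}/\ln2$.

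The matching upper bounds come from Lemma~\ref{lem:ach} and from encoding only part of the message, as described in Sec.~\ref{sec:scheme}.
\end{proof}

\section{ANALYSIS OF HIGHER DEGREES}\label{sec:degree}

We return to the values $\{0,1\}$. Fix $0<D<p\le1/2$ and any decoder $G$, and let $s=s(y)$ be the compressed word. With $\beta=\ln[(1-D)/D]$, measure the distance from optimality by
\begin{equation}\label{eq:eps}
\epsilon=\Big[\frac NM-R(D)\Big]\ln2+\beta\Big[\frac{\bar d(G)}{M}-D\Big].
\end{equation}
We shall prove that, for all $M$ and $N$, a decoder of degree at most $\ell$ has $\epsilon\ge(1-2D)^2\delta^4/3$.

Let $P_D(\cdot|s)$ be the law of $G(s)$ after each bit is flipped independently with probability $D$, and let $P(\cdot|s)$ be the actual conditional law of $y$. We have $H(y)=H(s)+H(y|s)$ and
\[
-\E\ln P_D(y|s)=MH_2(D)\ln2+\beta\,[\bar d(G)-MD].
\]
Combining these gives
\begin{equation}\label{eq:split}
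\epsilon M=\big[N\ln2-H(s)\big]+\E\,K\big(P(\cdot|s)\,\big\|\,P_D(\cdot|s)\big).
\end{equation}
Both terms are non-negative, so each is at most $\epsilon M$. Thus the compressed word of a good code is nearly uniform. The next lemma shows that its decoded bits keep the mean $r$ even when a little is learned about it.

For a random vector $Z\in\mathbb R^M$, write $\|Z\|^2=\E\sum_\mu Z_\mu^2$. Scalars are subtracted from vectors componentwise.

\begin{lemma}\label{lem:side}
For any discrete variable $V$ distributed jointly with $s$,
\[
(1-2D)\,\big\|\E[G(s)|V]-r\big\|\le\sqrt{I(s;V)/2}+\sqrt{\epsilon M/2}.
\]
\end{lemma}

\begin{proof}
Draw $y$ from $P(\cdot|s)$, conditionally independently of $V$ given $s$. The divergence from a product law is at least the sum of the divergences of the marginals. By Pinsker's inequality, each of those is at least twice the squared difference of the means. Applying this to the second term of Eq.~(\ref{eq:split}), and then to the law of $y$ given $V$, we get
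\[
\big\|\E[y|s]-D-(1-2D)G(s)\big\|^2\le\frac{\epsilon M}2,\qquad
\big\|\E[y|V]-p\big\|^2\le\frac{I(y;V)}2\le\frac{I(s;V)}2 .
\]
Conditional expectation given $V$ does not increase the first norm, and it turns $\E[y|s]$ into $\E[y|V]$. The claim follows from the triangle inequality and $p=D+(1-2D)r$.
\end{proof}

Next we build affine cubes out of compressed words. The construction is the entropy form of the repeated Cauchy--Schwarz argument for counting cubes \cite{Gowers}.

\begin{lemma}\label{lem:cube}
For each $k\ge0$ there are random $u,h_1,\ldots,h_k\in\F^N$ with the following properties. Every vertex $s_a=u+\sum_ja_jh_j$, $a\in\F^k$, has the same law as $s$. The average $\bar G_k=2^{-k}\sum_aG(s_a)$, taken in $\mathbb R^M$, satisfies
\begin{equation}\label{eq:vk}
\frac{\|\bar G_k-r\|^2}{M}\le2^{-k}+\frac23\,2^k\epsilon',\qquad\text{where }\epsilon'=\frac{\epsilon}{(1-2D)^2}.
\end{equation}
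\end{lemma}

\begin{proof}
Write $h=(h_1,\ldots,h_k)$. Along with the stated properties, we prove by induction that
\begin{equation}\label{eq:cubeH}
H(u,h)\ge(k+1)N\ln2-2^k\epsilon M .
\end{equation}
For $k=0$ take $u=s$. Then Eq.~(\ref{eq:cubeH}) follows from Eq.~(\ref{eq:split}), and Eq.~(\ref{eq:vk}) holds because $|G_\mu-r|\le1$.

Given $(u,h)$, let $u'$ be a conditionally independent copy of $u$ given $h$, and put $h_{k+1}=u+u'$. The new cube is the union of the cubes $(u,h)$ and $(u',h)$, so all its vertices have the law of $s$. Its entropy is
\[
H(u,u',h)=2H(u,h)-H(h)\ge2H(u,h)-kN\ln2,
\]
which gives Eq.~(\ref{eq:cubeH}) for $k+1$.

For a vertex of the old cube, $H(s_a|h)=H(u|h)\ge N\ln2-2^k\epsilon M$. Hence $I(s_a;h)\le2^k\epsilon M$. Lemma~\ref{lem:side} with $V=h$, averaged over $a$, yields
\[
\big\|\E[\bar G_k|h]-r\big\|^2\le2^{k+1}\epsilon'M .
\]
Now $\bar G_{k+1}$ is the mean of two copies of $\bar G_k$ that are conditionally independent given $h$. Therefore
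\[
\|\bar G_{k+1}-r\|^2=\tfrac12\|\bar G_k-r\|^2+\tfrac12\big\|\E[\bar G_k|h]-r\big\|^2
\le M\Big(2^{-k-1}+\tfrac13\,2^k\epsilon'+2^k\epsilon'\Big).
\]
This is Eq.~(\ref{eq:vk}) for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Let $G$ have degree at most $\ell$, and assume $\delta>0$. For every realization of the cube, $a\mapsto G_\mu(s_a)$ is a polynomial of degree at most $\ell$. So every component of $\bar G_k$ lies in $W_\ell$, and Lemma~\ref{lem:cube} gives
\[
\delta^2\le2^{-k}+\tfrac23\,2^k\epsilon'\qquad\text{for all }k\ge0 .
\]
Choose $k$ so that $t=2^k\delta^2$ lies in $[3/2,3)$. Then
\[
\epsilon'\ge\frac32\cdot\frac1t\Big(1-\frac1t\Big)\delta^4\ge\frac{\delta^4}3 .
\]
Passing to the limit in Eq.~(\ref{eq:eps}) proves the lower bound in Eq.~(\ref{eq:degree}). The upper bound is Lemma~\ref{lem:ach} applied to the optimal pair of Sec.~\ref{sec:frame}, for which $I(X;Y)=R(D)\ln2$ and $\E X=r$. Since $0<r<1$, both bounds vanish exactly when $r$ is in the closure of $W_\ell$.

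Every Boolean function of $\ell$ variables has degree at most $\ell$, so $W_\ell$ contains all multiples of $2^{-\ell}$ in $[0,1]$. Hence some finite degree suffices when $r$ is dyadic. For the other direction we use Theorem 1 of Ref.~\cite{Lovett}. It states that, for fixed $\ell$, each number in $[0,1]$ that is not a dyadic rational has a neighborhood containing no element of $W_\ell$.
\end{proof}

\section{EXAMPLES AND CONSEQUENCES}\label{sec:cons}

\subsection{The size of the loss}

For $p=0.2$, the biased example of Ref.~\cite{HKN}, we find $D_*\approx0.0362$. At $D=0.1$ the best linear code needs rate $0.473$, while Shannon's limit is $0.253$. At this point $r=1/8$. A non-zero polynomial of degree at most $\ell$ has relative weight at least $2^{-\ell}$ \cite{MS}. So cubic decoders attain Shannon's limit here, and quadratic ones do not. At $D=0.05$ we have $r=1/6$, and no bounded degree attains it.

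For general $p<1/2$, the ratio $R_1(D)/R(D)$ tends to $\beta_{D_*}/\ln[(1-p)/p]$ as $D\to p$. This is the root $\alpha$ of Eq.~(\ref{eq:crit}), so it is at least $2$. However small the bias, a linear code therefore needs at least twice Shannon's rate in the low-rate limit, although it loses nothing at $p=1/2$.

For sparse messages the loss is larger. As $p\to0$, Eq.~(\ref{eq:tangent}) gives $p\beta_{D_*}\to\ln2$. Hence $R_1(tp)\to1-t$ for fixed $0<t<1$, while $R(tp)\to0$. In this limit a linear code can do no better than to copy some of the bits.

\subsection{The amount of non-linearity}

\begin{corollary}
Let $0<p<1/2$ and $2^{-\ell-1}<p$. Then
\[
\frac{(1-2p)^2}{48}\,2^{-4\ell}\le\sup_{0<D<p}\big[R_\ell(D)-R(D)\big]\ln2\le2^{1-\ell}.
\]
So, for fixed $p$, the degree needed to come within $\varepsilon$ of Shannon's rate at every distortion is of order $\log(1/\varepsilon)$.
\end{corollary}

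\begin{proof}
For the lower bound, choose $D$ with $r=2^{-\ell-1}$. The minimum-weight bound just quoted gives $\delta=2^{-\ell-1}$. For the upper bound, round $r$ up to a multiple $w$ of $2^{-\ell}$. Then $2^{-\ell}\le w\le1/2$, and $K(r\|w)\le(r-w)^2/[w(1-w)]\le2^{1-\ell}$.
\end{proof}

One may count non-linear gates instead of degree.

\begin{corollary}
Let $0\le D<p<1/2$, and let a sequence of decoders achieve $(R(D),D)$. Any circuits that compute them from XOR gates, constants and two-input AND gates contain at least $M[R_1(D)-R(D)]-o(M)$ AND gates. For $D\le D_*$ this number is $M[1-H_2(p)]-o(M)$.
\end{corollary}

\begin{proof}
Suppose there are $L$ AND gates. Every output is an affine function of the $N$ inputs and the $L$ gate values. The codebook thus lies in an affine space of dimension at most $N+L$, whose distortion is no larger. Apply Theorem~\ref{thm:linear} to that space.
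\end{proof}

\subsection{Ground states of spin glasses}

Consider $N$ Ising spins with the Hamiltonian
\[
\mathcal H(S)=-\sum_{\mu=1}^MJ_\mu\prod_{i\in\Lambda_\mu}S_i ,
\]
where the sets $\Lambda_\mu$ are fixed and arbitrary. Let the couplings be independent copies of an integrable variable $J$ that is not identically zero. Assume the gauge condition $P(-J)=e^{-2J/T_{\rm N}}P(J)$ for some Nishimori temperature $0<T_{\rm N}<\infty$. Gaussian and $\pm J$ couplings with a ferromagnetic bias satisfy it \cite{NishimoriBook}.

\begin{corollary}
Under these assumptions, let $T_*$ be the root of $\E\ln\cosh(J/T)=\E J/T$ with $0<T<\infty$. Then $T_*\le T_{\rm N}/2$, and
\[
\E\min_S\mathcal H(S)\ge-M\,\E J-NT_*\ln2 .
\]
For $\pm J$ couplings, no smaller coefficient of $N$ is valid for all choices of $M$, $N$ and the sets $\Lambda_\mu$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:free} with $x_\mu=|J_\mu|/T_{\rm N}$, $\zeta_\mu$ the sign of $J_\mu$ (a fair sign if $J_\mu=0$), and $a_\mu=1$. The vectors $(\prod_{i\in\Lambda_\mu}S_i)_\mu$ form a linear code of dimension at most $N$. We have $\E[x\tanh x]=\E J/T_{\rm N}$ and $T_*=T_{\rm N}/\alpha$. Keeping the largest term in Eq.~(\ref{eq:free}) gives the bound.

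For $\pm J$ couplings with a fraction $p$ of negative bonds, the bound is Eq.~(\ref{eq:critcase}) with $\pi=p$. Linear codes of rate $1-H_2(D_*)$ attain it up to $o(M)$.
\end{proof}

The term $-M\,\E J$ is the mean energy of the ferromagnetic state. The exact energy on the Nishimori line \cite{NishimoriBook} gives the same inequality with $T_{\rm N}$ in place of $T_*$. The corollary improves that allowance by a factor of at least two.

\section{SUMMARY AND DISCUSSION}\label{sec:summary}

We have determined the best performance of binary linear codes in the lossy compression of independent biased bits under Hamming distortion. It is attained by a random linear code on part or all of the message, with zeros elsewhere. We have also shown that, for $0<D<p$, decoders of bounded algebraic degree attain Shannon's limit exactly when the optimal reproduction bias is a dyadic rational. For a fixed $p<1/2$, this excludes all but countably many distortions.

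These results turn the design argument of Ref.~\cite{HKN} into theorems, and extend it. A decoder that is optimal along the whole rate-distortion curve of a biased source must have unbounded degree. A perceptron with an adjustable threshold is a natural candidate, because it can produce any bias. We have not proved the replica prediction for that perceptron, and our upper bounds say nothing about the cost of encoding. We also count the rate as the number $N$ of decoder inputs. A further lossless compression of $s$ would have to be counted as part of the decoder.

Several questions remain. For $\ell\ge2$ we have located the points where $R_\ell(D)=R(D)$, but elsewhere we only bound the difference. For $r$ in a compact subset of $(0,1)$ and $D$ bounded away from $1/2$, the bounds are of order $\delta^4$ and $\delta^2$ for small $\delta$, and we do not know which order is correct. The exact function $R_2$ is open. So is the analogue of Theorem~\ref{thm:linear} over larger fields, where the ordering (\ref{eq:order}) of the two erasure parameters would have to be re-established or replaced.

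\end{document}
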